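# Gaps in the vector relative degree and sensitivity of proportional feedback for differential-algebraic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how robust a proportional high-gain feedback can be. The systems are square, linear, right-invertible differential-algebraic systems with asymptotically stable zero dynamics and a nonzero truncated vector relative degree. After a constant normalization of the input, the least sensitivity peak in the high-gain limit is shown to depend on this degree alone. Let $g$ be the largest difference between neighbouring entries of the ordered degree, with a zero appended. For any number of channels, the peak is at least $\Lambda^g/(60\sqrt g)$, where $\Lambda=e^{4\mathsf G/\pi}=3.2099\ldots$ and $\mathsf G$ is Catalan's constant. If there are sufficiently many channels of degree one, we construct gains with peak at most $c\,g\Lambda^g$, where $c$ depends only on ratios of the multiplicities of the entries. The base $\Lambda$ is therefore optimal.

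**Keywords** differential-algebraic equations · relative degree · static output feedback · high-gain control · performance limitations

**Mathematics Subject Classification** 34A09 · 93B35 · 93B52 · 93C05

## 1 Introduction

A minimum phase system of relative degree one can be stabilized by a large proportional gain, and its output then becomes insensitive to input disturbances. This property underlies funnel control [11]. For higher relative degree, the usual designs add output derivatives or filters, see e.g. [14, 16].

Berger, Lê and Reis [1] introduced the *truncated vector relative degree* $(r_1,\dots,r_q,0,\dots,0)$ of a differential-algebraic system and proved that it is invariant under static output feedback. Their controller uses $r_i-1$ derivatives of the $i$th error. The invariance suggests another question: *what does this degree say about the robustness of high-gain feedback $u=-Ky$ without any derivatives?*

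We measure robustness by the peak of the input sensitivity function. For square, right-invertible systems with asymptotically stable zero dynamics and normalized input, we first show that the best peak in the high-gain limit is a number $M(r)$ which depends only on $r=(r_1,\dots,r_q)$. Thus the truncation discards nothing that matters here. For $r_1\ge\dots\ge r_q\ge1$ and $r_{q+1}:=0$, we then study the *gap*
$$g(r):=\max_{1\le i\le q}(r_i-r_{i+1}).$$
With $g=g(r)$, our main result is
$$\frac{\Lambda^g}{60\sqrt g}\ \le\ M(r)\ \le\ c_0\sqrt\kappa\,g\,\Lambda^g,\qquad \Lambda=e^{4\mathsf G/\pi}.$$
The lower bound holds for every $r$ (Theorem 3.1). The upper bound holds if the number of entries equal to one is at least three times the sum of the others (Theorem 4.4). Here $c_0$ is absolute and $\kappa$ is a ratio of multiplicities. Neither bound involves the size of $r_1$. For $g=1$ we also prove $M(r)\le1+\sqrt q$ without any assumption on multiplicities. Consequently, *raising* some relative degrees can improve the optimal peak by many orders of magnitude, see Section 5.

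The closest earlier works are [1] and Mueller's stabilization of systems with vector relative degree [14], which both use derivatives, and the characterization in [4] of descriptor systems that static feedback can make strictly positive real. In general, static output stabilization is NP-hard [13], and for generic systems it requires the order to be at most the number of gain entries [3]. The classical bounds on sensitivity peaks [2, 6] come from unstable poles and zeros or from bandwidth constraints. We assume neither, and we know of no earlier bound in terms of the gap.

Several of our tools are classical: the Poisson integral as in [2, 6], the parallel projection of a feedback loop [5], the geometry of two subspaces [10], Butterworth pole patterns [12] and separation of time scales [15]. The scalar problem to which our lower bound reduces is a version of optimal robustness in the gap metric [7, 8] for the plant $s^{-g}$. The new steps are this reduction, with constants independent of the dimension, and a design which crosses many gaps while paying only for the largest.

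### 1.1 Nomenclature

We write $\mathbb C_+$ for the *closed* right half plane and $\widehat{\mathbb C}_+=\mathbb C_+\cup\{\infty\}$. Norms are Euclidean or induced, $\|F\|_\infty=\sup_{s\in\mathbb C_+}\|F(s)\|$, and $e_i$ is the $i$th unit vector. We set $D(s)=\operatorname{diag}(s^{r_1},\dots,s^{r_q})$ and $\inf\emptyset=\infty$. Catalan's constant is, see [9],
$$\mathsf G=\int_1^\infty\frac{\log\omega}{1+\omega^2}\,d\omega=\frac12\int_0^\infty\frac{\tau}{\cosh\tau}\,d\tau=0.91596\ldots$$

## 2 Linear systems and the high-gain peak

### 2.1 System class

Consider
$$\tfrac{d}{dt}Ex=Ax+Bu,\qquad y=Cx,\tag{2.1}$$
with $E,A\in\mathbb R^{l\times n}$, $B\in\mathbb R^{l\times m}$ and $C\in\mathbb R^{m\times n}$. Regularity is not required. The system is *right-invertible* if every smooth function occurs as an output. Its *zero dynamics* are *asymptotically stable* if $(x,u)$ tends to zero whenever $y=0$.

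Under these two conditions, $\left[\begin{smallmatrix}A-sE&B\\C&0\end{smallmatrix}\right]$ has a rational left inverse $L(s)$, and
$$H(s)=-\begin{bmatrix}0&I_m\end{bmatrix}L(s)\begin{bmatrix}0\\I_m\end{bmatrix}$$
is independent of $L$ and has no poles in $\mathbb C_+$, see [1, Rems. 2.2, 2.6 and 2.9]. For regular systems, $H$ is the inverse of the transfer function.

Let $r_i$ be the least nonnegative integer for which $s^{-r_i}H(s)e_i$ has a limit at infinity. Collect the limits with $r_i>0$ as the columns of a matrix $\hat\Gamma_q\in\mathbb R^{m\times q}$. If it has rank $q$, then $(r_1,\dots,r_m)$ is the *truncated vector relative degree* [1, Def. 2.10].

**Assumption 2.1.** System (2.1) is right-invertible and has asymptotically stable zero dynamics. It has truncated vector relative degree $(r_1,\dots,r_q,0,\dots,0)$ with $q\ge1$ and $r_1\ge\dots\ge r_q\ge1$. The input is normalized so that $\hat\Gamma_q=\left[\begin{smallmatrix}I_q\\0\end{smallmatrix}\right]$.

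The ordering can always be achieved by permuting the outputs, and the normalization by taking $\Gamma u$ as the input for a suitable invertible $\Gamma$, as in [1, Sec. 2.3].

### 2.2 Reduction to integrator chains

Under the feedback $u=-Ky+d$, the transfer functions from $d$ to $y$ and to $u$ are $(H+K)^{-1}$ and the *sensitivity* $H(H+K)^{-1}$.

**Definition 2.2.** Let $H$ be a square real rational matrix without poles in $\mathbb C_+$. A real matrix $K$ *stabilizes* $H$ if $H(s)+K$ is invertible for all $s\in\mathbb C_+$. A *high-gain sequence* is a sequence of stabilizing matrices $K_k$ with $\|(H+K_k)^{-1}\|_\infty\to0$. The *high-gain peak* is
$$\mu(H):=\inf\Big\{\liminf_{k\to\infty}\|H(H+K_k)^{-1}\|_\infty\ \Big|\ (K_k)\text{ is a high-gain sequence}\Big\}.$$
For $r=(r_1,\dots,r_q)$ we set
$$M(r):=\inf\big\{\|D(D+K)^{-1}\|_\infty\ \big|\ K\in\mathbb R^{q\times q}\text{ stabilizes }D\big\}.$$

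**Remark 2.3.**

a) Eliminating the first and third block of variables in the normal form [1, Thm. 2.5] shows that $\ker(sE-A+BKC)\cong\ker(H(s)+K)$ for $s\in\mathbb C_+$. So stabilization has its usual meaning.

b) Without the normalization of the input, the sensitivity is conjugated by $\Gamma$. All peaks then change by at most the factor $\|\Gamma\|\,\|\Gamma^{-1}\|$.

**Theorem 2.4.** *Under Assumption 2.1 we have $\mu(H)=M(r)$.*

*Proof.* Put $H_0=\operatorname{diag}(D,0_{m-q})$ and $\Delta=H-H_0$.

*Step 1: We show that $\mu(H)=\mu(H_0)$.* On $\mathbb C_+$, the $i$th column of $\Delta$ is $O((1+|s|)^{r_i-1})$ for $i\le q$ and bounded for $i>q$. Hence for every $\varepsilon\in(0,\frac12]$ there is $c_\varepsilon$ with
$$\|\Delta(s)v\|\le\varepsilon\|H_0(s)v\|+c_\varepsilon\|v\|,\qquad s\in\mathbb C_+,\ v\in\mathbb C^m.$$
This also gives $\|\Delta v\|\le2\varepsilon\|Hv\|+2c_\varepsilon\|v\|$.

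Let $\{H_1,H_2\}=\{H,H_0\}$, and let $(K_k)$ be a high-gain sequence for $H_1$ whose sensitivities $S_k$ are uniformly bounded. By these estimates, $X_k:=(H_2-H_1)(H_1+K_k)^{-1}$ satisfies $\|X_k\|_\infty\to0$. For large $k$,
$$(H_2+K_k)^{-1}=(H_1+K_k)^{-1}(I+X_k)^{-1},\qquad H_2(H_2+K_k)^{-1}=(S_k+X_k)(I+X_k)^{-1}.$$
Passing to subsequences in Definition 2.2, we obtain $\mu(H_2)\le\mu(H_1)$.

*Step 2: We show that $\mu(H_0)=M(r)$.* If $K$ stabilizes $D$ with sensitivity $S$, then $\operatorname{diag}(KD(k),kI_{m-q})$ is a high-gain sequence for $H_0$ with sensitivities $\operatorname{diag}(S(s/k),0)$. Thus $\mu(H_0)\le M(r)$.

Conversely, let $K$ stabilize $H_0$ with $\|(H_0+K)^{-1}\|_\infty<\infty$, and partition $K$ like $H_0$. If $K_{22}v=0$, then
$$(H_0(t)+K)\begin{pmatrix}-D(t)^{-1}K_{12}v\\v\end{pmatrix}\to0\quad\text{as }t\to\infty,$$
so $v=0$. The Schur complement $K_{11}-K_{12}K_{22}^{-1}K_{21}$ therefore exists and stabilizes $D$. Its sensitivity is the upper left block of $H_0(H_0+K)^{-1}$. Hence $\mu(H_0)\ge M(r)$. ∎

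## 3 A lower bound in terms of the gap

**Theorem 3.1.** *For every ordered tuple $r$ of positive integers with gap $g$,*
$$M(r)\ge\frac{\Lambda^g}{60\sqrt g}.$$

The proof extracts from the closed loop a scalar high-pass filter of order $g$ whose complement is a low-pass filter of order $g$. Every such pair has a large peak.

*Proof.* Let $K$ stabilize $D$, let $S=D(D+K)^{-1}$, and choose $i$ with $r_i-r_{i+1}=g$. Note that $K$ is invertible and that $\|S\|_\infty\ge1$, since $S(\infty)=I$.

*Step 1: We choose a frequency and two directions.* Let $\Pi$ be the orthogonal projector of $\mathbb R^{2q}$ onto the first $i$ coordinates. For $t>0$, let $P(t)$ be the orthogonal projector onto
$$V(t)=\operatorname{im}\begin{bmatrix}D(t)\\K\end{bmatrix}.$$
This space tends to $\{0\}\times\mathbb R^q$ as $t\to0$ and to $\mathbb R^q\times\{0\}$ as $t\to\infty$. Hence the largest eigenvalue of $\Pi P(t_0)\Pi$ equals $\frac12$ for some $t_0>0$. Replacing $K$ by $KD(t_0)^{-1}$ replaces $S(s)$ by $S(t_0s)$ and $V(t)$ by $V(t_0t)$. So we may assume $t_0=1$.

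Choose a unit vector $v=\Pi v$ with $\Pi P(1)v=v/2$, and put $w=(2P(1)-I)v$. Since $2P(1)-I$ is orthogonal,
$$\|w\|=1,\qquad\Pi w=0,\qquad v+w\in V(1),\qquad v-w\perp V(1).\tag{3.1}$$

*Step 2: We construct the scalar filter.* Put $R(s)=\operatorname{diag}(D(s),I_q)$ and
$$W(s)=\begin{bmatrix}D(s)\\K\end{bmatrix}(D(s)+K)^{-1}\begin{bmatrix}I&I\end{bmatrix}=\begin{bmatrix}S(s)\\I-S(s)\end{bmatrix}\begin{bmatrix}I&I\end{bmatrix}.$$
Then $\|W\|_\infty\le c:=\sqrt{10}\,\|S\|_\infty$. For $s\in\mathbb C_+\setminus\{0\}$, the matrix $W(s)$ is a projector onto the complex span of $R(s)V(1)$. By (3.1),
$$(v-w)^\top R^{-1}W=0,\qquad WR(v+w)=R(v+w).$$
The rational function $\sigma:=v^\top R^{-1}WRv$ therefore satisfies
$$\sigma=w^\top R^{-1}WRv,\qquad 1-\sigma=v^\top R^{-1}WRw.$$
The exponents of $s$ in $R(s)$ are at least $r_i$ on the support of $v$ and at most $r_{i+1}$ on the support of $w$. Thus, on $\mathbb C_+$,
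$$|\sigma(s)|\le c|s|^g\ \text{ for }|s|\le1,\qquad|1-\sigma(s)|\le c|s|^{-g}\ \text{ for }|s|\ge1.\tag{3.2}$$

*Step 3: We combine the two estimates.* Let $\delta(s)=\sigma(e^{1/g}s)-\sigma(e^{-1/g}s)$ and $\rho=\min\{|s|,|s|^{-1}\}^g$. If $\rho\le e^{-1}$, then (3.2) gives $|\delta(s)|\le c(e+e^{-1})\rho$. If $\rho>e^{-1}$, it gives
$$|\delta(s)|\le1+ce^{-1}(\rho+\rho^{-1})\le\big(e+c(e+e^{-1})\big)\rho.$$
As $c\ge1$, we have $|\delta(s)|\le6c\rho$ in both cases. Moreover, $\sigma(0)=0$ and $\sigma(\infty)=1$ imply
$$\int_{\mathbb R}\delta(e^t)\,dt=\frac2g.\tag{3.3}$$

*Step 4: We estimate $\delta$ on the positive axis.* The Poisson inequality for the bounded holomorphic function $\delta$, with boundary points $\pm\mathrm ie^{t+\tau}$, yields
$$|\delta(e^t)|\le6c\,e^{-gU(t)},\qquad U(t)=\frac1\pi\int_{\mathbb R}\frac{|t+\tau|}{\cosh\tau}\,d\tau.$$
The function $U$ is even, $U(0)=4\mathsf G/\pi$, and for $t\ge0$
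$$U'(t)=\tfrac4\pi\arctan\tanh\tfrac t2\ge\tanh\tfrac t2.$$
Therefore
$$e^{-gU(t)}\le\frac{\Lambda^{-g}}{\cosh^{2g}(t/2)}\le\frac{\Lambda^{-g}}{1+gt^2/4}.$$
Integration and (3.3) give $2/g\le12\pi c\,\Lambda^{-g}/\sqrt g$. The claim follows from $6\pi\sqrt{10}<60$. ∎

**Remark 3.2.**

a) The bound does not depend on the units chosen in the channels. Indeed, for invertible diagonal $T$, the matrix $TST^{-1}$ is the sensitivity belonging to $TKT^{-1}$.

b) A dynamic compensator for the chains $y_i^{(r_i)}=u_i$ is a static gain for $(r,1,\dots,1)$, whose gap is at least $g(r)-1$. So the theorem applies to compensators of any order and in any realization, provided that the sensitivity is taken jointly at the plant inputs and at the integrators of the compensator. It makes no claim about the plant inputs alone.

## 4 Controller design

By Theorem 2.4 it suffices to design gains for $D$. We write the closed loop in the frequency domain as
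$$w=u+d,\qquad w=D(s)y,\qquad u=-Ky,$$
so that the sensitivity is the map $d\mapsto w$.

### 4.1 Crossing a single gap

For $g\ge1$, let $b(z)=\sum_{k=0}^gb_kz^k$ be the Butterworth polynomial, that is, the monic Hurwitz polynomial with $|b(\mathrm i\omega)|^2=1+\omega^{2g}$. Its coefficients are positive and $b_0=1$. The Poisson formula for $\log|b|$ gives
$$\beta:=b(1)\le\sqrt2\,\Lambda^{g/2}.\tag{4.1}$$
Let $N\in\mathbb R^{g\times g}$ be the upper shift, and put
$$f_g=(b_0,\dots,b_{g-1})^\top,\qquad\ell_g=(b_{g-1},\dots,b_0)^\top,\qquad A_g=N-e_gf_g^\top-\ell_ge_1^\top.$$
These matrices describe an observer-based controller for a chain of length $g$.

**Lemma 4.1.** *Let $z\in\mathbb C_+$, $a,d',d''\in\mathbb C$ and $x,d\in\mathbb C^g$ satisfy*
$$zx=A_gx+\ell_ga+d,\qquad z^g(a+d')+f_g^\top x+d''=0.$$
*Then $|a|$, $|f_g^\top x|$, $\|x\|$ and $\|zx\|$ are at most $8g\Lambda^g\eta$, where $\eta=\|d\|+|d'|+|d''|$.*

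*Proof.* Let $\rho=\max\{1,|z|\}$. The maximum principle for $1/b$ and $z^g/b$ gives $|b(z)|\ge\rho^g$. The entries of $\Phi=(zI-N+e_gf_g^\top)^{-1}$ are
$$\Phi_{ij}=\frac1{b(z)}\sum_{k\ge j}b_kz^{k+i-j-1}\quad(i\le j),\qquad\Phi_{ij}=\frac{-1}{b(z)}\sum_{k<j}b_kz^{k+i-j-1}\quad(i>j).$$
All exponents lie in $\{0,\dots,g-1\}$, so $|\Phi_{ij}|\le\beta/\rho$. The first row of $\Psi=(zI-N+\ell_ge_1^\top)^{-1}$ is $(z^{g-1},\dots,z,1)/b(z)$, and its entries have modulus at most $1/\rho$.

Put $\nu=a-x_1$ and $\xi=x-(a+d')(1,z,\dots,z^{g-1})^\top+d'e_1$. Then $\xi_1=-\nu$, and the two assumed equations give
$$\xi=\Psi(d+zd'e_1+d''e_g).$$
Hence $|\nu|\le\sqrt g\,\eta$. The first equation also reads $x=\Phi(\ell_g\nu+d)$. Since the entries of $\ell_g$ sum to at most $\beta$,
$$\rho\|x\|\le\sqrt g\,\beta^2|\nu|+g\beta\|d\|\le2g\beta^2\eta.$$
Finally, $a=\nu+x_1$ and $f_g^\top x=\nu+e_g^\top(d-zx)$. So all four quantities are at most $4g\beta^2\eta$, and (4.1) completes the proof. ∎

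### 4.2 Separation of time scales

We call $(0,\dots,0,\zeta,\infty,\dots,\infty)\in\widehat{\mathbb C}_+^J$, with $\zeta\in\widehat{\mathbb C}_+$ in any position, a *staircase point*.

**Lemma 4.2.** *Let $\mathcal A$ be a continuous square matrix function on $\widehat{\mathbb C}_+^J$, and let $\mathcal B,\mathcal C$ be constant. Suppose that $\mathcal A$ is invertible and $\|\mathcal C\mathcal A^{-1}\mathcal B\|<c$ at all staircase points. Then, for sufficiently small $\varepsilon>0$, the same holds at $(s/\varepsilon,s/\varepsilon^2,\dots,s/\varepsilon^J)$ for all $s\in\mathbb C_+$.*

*Proof.* The points with these two properties form an open set. If the claim fails, there are $\varepsilon_k\to0$ and $s_k\in\mathbb C_+$ whose points converge to a point outside this set. If one coordinate of the limit is nonzero, all later ones are $\infty$. So the limit is a staircase point, a contradiction. ∎

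A *route* to channel $p$ is a list of channels $i_1,\dots,i_n=p$ of strictly increasing degrees. Its *steps* have lengths $g_1=r_{i_1}$ and $g_j=r_{i_j}-r_{i_{j-1}}$ for $j\ge2$. Given frequencies $\omega_1,\dots,\omega_n>0$, its *signal* is
$$\lambda_0=-\sum_{j=1}^n\Big(\prod_{k\le j}\omega_k^{g_k}\Big)y_{i_j}.\tag{4.2}$$
Put $z_k=s/\omega_k$ and $w_{i_0}:=\lambda_0$. For $s\in\mathbb C_+\setminus\{0\}$, equation (4.2) is equivalent to
$$\sum_{j=0}^nw_{i_j}\prod_{k\le j}\Big(\frac1{1+z_k}\Big)^{g_k}\prod_{k>j}\Big(\frac{z_k}{1+z_k}\Big)^{g_k}=0.\tag{4.3}$$
The coefficients of (4.3) are continuous on $\widehat{\mathbb C}_+^n$. At a staircase point with $\zeta$ in position $j$, it becomes
$$\zeta^{g_j}w_{i_{j-1}}+w_{i_j}=0,\tag{4.4}$$
to be read as $w_{i_{j-1}}=0$ if $\zeta=\infty$. In particular, it says $w_p=0$ if all $z_k$ vanish, and $\lambda_0=0$ if all are infinite.

Routes alone suffice when the gap is one.

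**Proposition 4.3.** *If $g(r)=1$, then $M(r)\le1+\sqrt q$.*

*Proof.* For $p=1,\dots,q$, choose a route to $p$ with all steps of length one, and denote its signal by $\lambda^p$. Assign the frequencies $\varepsilon,\varepsilon^2,\dots$ route by route and step by step. Define $K$ by
$$u_i=\lambda^1+\dots+\lambda^i.$$
Both maps $y\mapsto\lambda$ and $\lambda\mapsto u$ are triangular and invertible, so $K$ is invertible. For $s\ne0$, the closed loop is the square system formed by $w=u+d$ and the equations (4.3), with unknowns $w$ and $\lambda$.

Consider a staircase point with $\zeta$ at step $j$ of route $p$. Then $w_i=0$ for $i<p$ and $\lambda^i=0$ for $i>p$. Hence $w_i=u_p+d_i$ for $i\ge p$, and $\lambda^p=u_p+d_{p-1}$, where $d_0:=0$. With $d_{i_0}:=d_{p-1}$, equation (4.4) gives
$$u_p=-\frac{\zeta d_{i_{j-1}}+d_{i_j}}{1+\zeta}.$$
Since $1+|\zeta|^2\le|1+\zeta|^2$ on $\mathbb C_+$, we get $|u_p|\le\|d\|$, and this also holds for $\zeta=\infty$. So the solution is unique and $\|w\|\le(1+\sqrt q)\|d\|$. Now apply Lemma 4.2 with any $c>1+\sqrt q$. ∎

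### 4.3 Sharpness of the lower bound

Call channel $i$ *long* if $r_i\ge2$. Put
$$\kappa:=\max_{i\text{ long}}\left\lceil\frac{\#\{j\mid r_j\ge r_i\}}{\#\{j\mid r_j=r_i\}}\right\rceil,$$
with $\kappa=1$ if there is no long channel.

**Theorem 4.4.** *There is an absolute constant $c_0$ with the following property. If $r$ has gap $g$ and at least $3\sum_{r_i\ge2}r_i$ entries equal to one, then*
$$M(r)\le c_0\sqrt\kappa\,g\,\Lambda^g.$$

*Proof.* *Step 1: We define the gain.* For each long channel $p$, choose a route to $p$ which contains exactly one channel of each degree in $[2,r_p]$ that occurs in $r$, and no others. All steps have length at most $g+1$. By distributing the routes evenly over channels of equal degree, we arrange that each channel lies on at most $\kappa$ routes, including its own.

To step $j$ of each route we assign $g_j+2$ channels of degree one, used nowhere else, and three frequencies $\alpha_j,\omega_j,\theta_j$. The route to $p$ needs at most $3r_p$ such channels, so there are enough. Each unused channel gets the decoupled feedback $u_i=-y_i$, which has peak one, and is ignored from now on.

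Split the assigned channels into groups of sizes $1$, $g_j$ and $1$. Multiply their outputs by $\alpha_j$, $\omega_j$ and $\theta_j$, respectively, and call the results $a_j$, $x_j$ and $h_j$. Let $\lambda_0$ be the signal (4.2) and $\lambda_j=f_{g_j}^\top x_j$. The inputs of the three groups are
$$u_j^a=\lambda_{j-1}-a_j,\qquad u_j^x=A_{g_j}x_j+\ell_{g_j}a_j,\qquad u_j^h=\lambda_{j-1}-h_j.$$
We label the components of $w$ and $d$ in the same way. The route contributes $u_j^h$ to the input of channel $i_{j-1}$ for $2\le j\le n$, and $\lambda_n$ to the input of $p$. The input of a long channel is the sum of all contributions to it. This defines $u=-Ky$.

Order the routes by nonincreasing $r_p$. Assign the values $\varepsilon,\varepsilon^2,\dots$ route by route to $\alpha_1,\omega_1,\theta_1,\alpha_2,\omega_2,\theta_2,\dots$.

*Step 2: We write the closed loop as in Lemma 4.2.* The unknowns are $w$, all $a_j,x_j,h_j$, and the signals $\lambda_0$. The equations are $w=u+d$, the relations (4.3), and
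$$w_j^a=\frac s{\alpha_j}a_j,\qquad w_j^x=\frac s{\omega_j}x_j,\qquad w_j^h=\frac s{\theta_j}h_j.$$
Divide each of the last relations by $1+z$, where $z$ is the quotient occurring in it. We obtain a square system whose coefficients are continuous functions of these quotients on $\widehat{\mathbb C}_+^J$ and do not otherwise depend on $\varepsilon$. For $s\ne0$ it is equivalent to the closed loop.

Fix a staircase point. Call the step containing $\zeta$ *active*, all earlier steps *finished*, and all later ones *waiting*.

*Step 3: We treat the inactive steps.* In a waiting step $j$, the variables $a_j,x_j,h_j,\lambda_j$ vanish, and
$$w_j^a=\lambda_{j-1}+d_j^a,\qquad w_j^x=d_j^x,\qquad w_j^h=\lambda_{j-1}+d_j^h.$$
If a whole route is waiting, its signal vanishes by (4.4). So here $\lambda_{j-1}=0$, unless the preceding step of the same route is active.

In a finished step $j$, the variables $w_j^a,w_j^x,w_j^h$ vanish, and so $u_j^h=-d_j^h$. Lemma 4.1 with $z=0$ and $d''=-\lambda_j$ shows that $\lambda_j$ and $d$ determine $a_j$ and $x_j$. They then also determine $\lambda_{j-1}$ and $h_j$.

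For a long channel $i$, let $\tilde d_i$ be $d_i$ plus all contributions $-d_j^h$ that it receives from finished steps. Each such sum has at most $\kappa$ terms, and no component of $d$ occurs twice. Hence
$$\|\tilde d\|\le\sqrt\kappa\,\|d\|.$$
If the whole route to $p$ is finished, then so are all other routes through $p$, since they end at larger degrees. In this case (4.4) gives $w_p=0$, and thus $\lambda_n=-\tilde d_p$.

*Step 4: We treat the active step.* Let it be step $j$ of the route $i_1,\dots,i_n$. By Step 3, every long channel $i$ other than $i_{j-1}$ and $i_j$ has $w_i=0$ or $w_i=\tilde d_i$. Moreover,
$$w_{i_j}=\lambda_j+\tilde d_{i_j},\qquad w_{i_{j-1}}=\lambda_{j-1}-h_j+\tilde d_{i_{j-1}}\quad(j\ge2).$$
For $j=1$ the second equation is replaced by $w_{i_0}=\lambda_0$, and we put $\tilde d_{i_0}=0$. There are three cases for the three quotients of the step.

(i) They are $(\zeta,\infty,\infty)$. Then $x_j,h_j,\lambda_j$ vanish, and (4.4) gives $\lambda_{j-1}=-\tilde d_{i_{j-1}}$. Further,
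$$a_j=\frac{\lambda_{j-1}+d_j^a}{1+\zeta},\qquad w_j^x=\ell_{g_j}a_j+d_j^x,$$
where $\|\ell_{g_j}\|$ is bounded by (4.1).

(ii) They are $(0,\zeta,\infty)$ with $\zeta$ finite. Then $h_j=0$ and $a_j=\lambda_{j-1}+d_j^a$. By (4.4), Lemma 4.1 applies with $z=\zeta$, $d'=\tilde d_{i_{j-1}}-d_j^a$ and $d''=\tilde d_{i_j}$.

(iii) They are $(0,0,\zeta)$. Again $a_j=\lambda_{j-1}+d_j^a$, and (4.4) reads $\lambda_j+\tilde d_{i_j}=0$. Lemma 4.1 applies with $z=0$, $d'=0$ and $d''=\tilde d_{i_j}$. Finally, $h_j=(\lambda_{j-1}+d_j^h)/(1+\zeta)$.

Since $g_j\le g+1$, in each case $\lambda_{j-1},\lambda_j,a_j,x_j,h_j,w_j^a,w_j^x,w_j^h$ are bounded by an absolute constant times $\sqrt\kappa\,g\Lambda^g\|d\|$.

*Step 5: We conclude.* Steps 3 and 4 give $\|w\|\le c\sqrt\kappa\,g\Lambda^g\|d\|$ with an absolute constant $c$. They also show that all unknowns vanish if $d=0$, where the finished steps are treated backwards along each route. So the system is invertible at all staircase points. For small $\varepsilon$, Lemma 4.2 yields invertibility of $D(s)+K$ and the asserted bound for all $s\in\mathbb C_+\setminus\{0\}$.

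It remains to consider $s=0$. Let $Ky=0$. The associated $a_j,x_j,h_j,\lambda_0$, together with $w=d=0$, solve the system at the staircase point $(0,\dots,0)$. Hence they vanish. In particular, $y_i=0$ in the channels of degree one. Equation (4.2) and induction over increasing degrees give $y_p=0$ in the long channels. Thus $K$ is invertible. ∎

**Corollary 4.5.**

a) *Let $\mathcal V$ be a finite set of positive integers which contains $1$ and has gap $g$. The infimum of $M(r)$ over all tuples whose set of entries is $\mathcal V$ lies between $\Lambda^g/(60\sqrt g)$ and $\sqrt2\,c_0\,g\Lambda^g$. In particular,*
$$\lim_{g\to\infty}\Big(\inf_{g(r)=g}M(r)\Big)^{1/g}=e^{4\mathsf G/\pi}.$$

b) *If a system satisfies Assumption 2.1 and $\mu(H)<\infty$, then*
$$r_1\le q\log_2(60\mu(H)),\qquad\sum_{i=1}^qr_i\le\tfrac12q(q+1)\log_2(60\mu(H)).$$

*Proof.* For a), let the multiplicities double from each value to the next smaller one, so that $\kappa\le2$, and add enough ones. Then apply Theorems 3.1 and 4.4. For b), Theorems 2.4 and 3.1 and the inequality $\Lambda^g/\sqrt g\ge2^g$ give $g\le\log_2(60\mu(H))$. It remains to note that $r_i\le(q+1-i)g$. ∎

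**Remark 4.6.**

a) By Proposition 4.3, the tuple $(q,q-1,\dots,1)$ attains the bounds in Corollary 4.5 b) up to a factor $O(\log q)$.

b) Theorem 4.4 needs some assumption beyond the gap. For $r=(3,1)$, the polynomial $\det(D(s)+K)$ has no term $s^2$, so $M(r)=\infty$. We do not claim that the number of ones or the factor $\sqrt\kappa\,g$ is optimal.

## 5 Examples

The system in [1, Rem. 2.13 b)] has asymptotically stable zero dynamics and truncated vector relative degree $(3,0)$, but no vector relative degree. Since $s^3+K$ is never Hurwitz, Theorem 2.4 and Remark 2.3 b) show that it has no high-gain sequence with bounded sensitivity.

For $r=(2,1)$, the construction in Proposition 4.3 gives
$$K=\begin{bmatrix}\varepsilon^3&\varepsilon\\\varepsilon^3&\varepsilon+\varepsilon^3\end{bmatrix},\qquad\det(D(s)+K)=s^3+(\varepsilon+\varepsilon^3)s^2+\varepsilon^3s+\varepsilon^6.$$
This polynomial is Hurwitz. Both channels receive nearly the same input, so the output of the first-order channel stands in for the missing derivative $\dot y_1$.

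Finally, consider systems satisfying Assumption 2.1 with $m=q=64$. If one channel has degree $21$ and the other $63$ have degree one, then Theorems 2.4, 3.1 and 4.4 give
$$5\cdot10^7<\mu(H)<\infty.$$
If nineteen of the first-order channels have the degrees $2,3,\dots,20$ instead, then the gap is one, and Proposition 4.3 gives $\mu(H)\le9$.
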